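# Subdifferential of Compactly Indexed Suprema via Averages and Countable Subfamilies in the Random Real Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies when every subgradient of a supremum of convex functions on a Banach space comes from countably many of the functions. We consider families that are indexed by a compact space, depend upper semicontinuously on the index, and have a supremum that is continuous at some point. We prove that, in the random real model, this countable reduction holds for all such families if and only if $\ell_\infty$ is not a quotient of the space. In that case, each subgradient at a point of continuity is the weak\* limit of the arithmetic means of a sequence of exact subgradients of active functions. The condition on the space is necessary in ZFC, but it is not sufficient under the continuum hypothesis, so the characterization is undecidable. Our main tool also shows that, in the same model, every nonseparable compact space supporting a Radon probability maps continuously onto $[0,1]^{\mathfrak c}$.

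## 1 Introduction

The subdifferential of a maximum of finitely many convex functions is described exactly by weighted sums. For infinite families, the formulas of Valadier [23], Hantoute, López and Zălinescu [9], Pérez-Aros [16], and Caro and Hantoute [4] involve a weak\* closure. In a nonseparable space, such a closure gives no countable bound on the number of functions needed to produce one subgradient.

More precisely, let $X$ be a Banach space, let $f_t$, $t\in T$, be proper lower semicontinuous convex functions on $X$, and write $f:=\sup_{t\in T}f_t$ and $f_J:=\sup_{t\in J}f_t$. Hantoute and López [8, Corollary 6] proved that, for $x\in\operatorname{dom}f$,

$$
\partial f(x)=\bigcap_{\varepsilon>0}\operatorname{cl}\Big(\bigcup_{J\in\mathcal T_\varepsilon(x)}\partial_\varepsilon f_J(x)\Big), \tag{1}
$$

where $\mathcal T_\varepsilon(x)$ consists of the finite sets $J\subset T$ with $f_J(x)\ge f(x)-\varepsilon$. For reflexive $X$ they deduced the *countable reduction* [8, Proposition 9]

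$$
\partial f(x)=\bigcup\{\partial f_J(x):\ J\subset T\text{ countable},\ f_J(x)=f(x)\}. \tag{2}
$$

Another part of [8], continuing [5], deals with the *compact setting*:

$$
T\text{ is compact Hausdorff, and }t\mapsto f_t(z)\text{ is upper semicontinuous for each }z\in X. \tag{3}
$$

We ask how far beyond reflexivity assumption (3) carries formula (2).

For arbitrary families, a theorem of Pol [18] quickly shows that (2) is equivalent to Corson's property (C) (see Proposition 12). Under (3), and at points of continuity of $f$, a theorem of Haydon [10] also gives (2) in all spaces that do not contain $\ell_1$. On the other hand, (2) fails for a compactly indexed family of linear functions whenever $X$ has $\ell_\infty$ as a quotient, that is, whenever $X$ contains $\ell_1(\mathfrak c)$.

The purpose of this paper is to show that, consistently, this last obstruction is the only one. We work under a hypothesis (R), stated in Sect. 2, which holds in the random real model. Assume (R) and (3), and suppose that $\ell_\infty$ is not a quotient of $X$. Writing $T(x):=\{t\in T: f_t(x)=f(x)\}$, we prove that

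$$
\partial f(x)=\Big\{w^*\text{-}\lim_n\frac1n\sum_{i=1}^n x_i^*:\ x_i^*\in\partial f_{t_i}(x),\ t_i\in T(x)\Big\} \tag{4}
$$

whenever $f$ is continuous at $x$. If $f$ is only continuous at some point, then for every $x\in\operatorname{dom}f$ we obtain

$$
\partial f(x)=\Big\{w^*\text{-}\lim_n x_n^*:\ x_n^*\in\partial f_{J_n}(x),\ J_n\in\mathcal T_0(x)\Big\}, \tag{5}
$$

and hence (2). In both formulas, only sequences for which the limit exists are considered. Thus (1) holds with $\varepsilon=0$ and a single sequential limit. Under (R), each of (2), (4) and (5), required for all the families just described, characterizes the spaces without an $\ell_\infty$ quotient. None of these characterizations is provable in ZFC.

Behind these formulas lies a measure version of Suslin's problem: must a topologically small compact space that supports a measure be separable? The known results are as follows.

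- Todorčević [22] built in ZFC a nonseparable compact space with the countable chain condition that does not map onto $[0,1]^{\omega_1}$.
- Such spaces that also support a measure were obtained under the continuum hypothesis (CH) by Kunen [12], under Martin's axiom by Borodulin-Nadzieja and Plebanek [3], and under $\operatorname{add}(\mathcal N)=\operatorname{non}(\mathcal M)$ by Borodulin-Nadzieja and Inamdar [2].
- For a different notion of smallness, countable $\pi$-character, it is shown in [3] that the answer is positive in the random real model.

To our knowledge, it remained open whether ZFC provides a nonseparable compact space that supports a measure and does not map onto $[0,1]^{\omega_1}$. We show that it does not, even if $\omega_1$ is replaced by $\mathfrak c$.

The paper is organized as follows. Section 2 fixes the notation and states (R). Section 3 contains the central argument, Theorem 3, and its application to compact spaces, Theorem 5. The characterization of Banach spaces is Theorem 8 in Sect. 4. Section 5 compares it with the case of arbitrary index sets. Forcing is used only in the Appendix, where (R) is verified.

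## 2 Notation and Preliminary Results

Throughout, $X$ is a real Banach space, $\theta$ denotes the zero vector, and $X^*$ carries the weak\* topology, to which $\operatorname{cl}$ and $\overline{\operatorname{co}}$ refer. We write $\Gamma_0(X)$ for the proper lower semicontinuous convex functions on $X$. For $x\in\operatorname{dom}f$ and $\varepsilon\ge0$,

$$
\partial_\varepsilon f(x):=\{x^*\in X^*:\ f(z)\ge f(x)+\langle x^*,z-x\rangle-\varepsilon\ \text{ for all }z\in X\},
$$

and $\partial f(x):=\partial_0f(x)$. Continuity of a function at a point includes finiteness there. Level sets are written $[g<r]$, $[g\le r]$, and so on. The polar of $C\subset X$ is $C^\circ:=\{x^*:\langle x^*,z\rangle\le1\text{ for all }z\in C\}$. For $K\subset X^*$, we denote by $\operatorname{av}(K)$ the set of limits of the convergent sequences $\frac1n\sum_{i\le n}k_i$ with $k_i\in K$.

A *compact family* is a non-empty family $\{f_t,\ t\in T\}\subset\Gamma_0(X)$ satisfying (3). For such a family, $T(x)\neq\emptyset$. If its supremum $f$ is continuous at $x$, then Valadier's formula ([23]; see [24, Theorem 2.4.18]) reads

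$$
\partial f(x)=\overline{\operatorname{co}}\,K(x),\qquad K(x):=\bigcup_{t\in T(x)}\partial f_t(x). \tag{6}
$$

The set $K(x)$ is compact, being the projection of the closed subset

$$
\{(t,x^*):\ f(x)+\langle x^*,z-x\rangle\le f_t(z)\text{ for all }z\in X\} \tag{7}
$$

of the compact space $T\times\partial f(x)$. We also recall that, for compact $K\subset X^*$, the set $\overline{\operatorname{co}}\,K$ consists of the barycenters of the Radon probabilities on $K$.

All compact spaces are Hausdorff. A compact space *supports a measure* if it is the support of a Radon probability. The Stone space $S_0$ of the measure algebra of $[0,1]$ supports a measure and has weight $\mathfrak c:=2^{\aleph_0}$. It is not separable. Indeed, given ultrafilters $u_n$, $n\ge1$, choose $a_n\in u_n$ of measure less than $2^{-n-1}$. The complement of $\bigvee_n a_n$ is nonzero and belongs to no $u_n$. Moreover, $C(S_0)=L_\infty[0,1]$ is isomorphic to $\ell_\infty$ (see [1, Chapter 4]).

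**Hypothesis (R)** is the conjunction of the following statements.

- **(R0)** $\mathfrak c=\aleph_2$.
- **(R1)** A compact space with a Radon probability is never the union of $\aleph_1$ null sets.
- **(R2)** For each family $(p_\alpha)_{\alpha<\omega_2}$ in a Polish space $P$, there are a set $A\subset\omega_2$ of cardinality $\aleph_2$ and a Borel probability $\Lambda$ on $P$ such that every $\Lambda$-null Borel set contains $p_\alpha$ for only countably many $\alpha\in A$.

The next result follows from standard forcing arguments, which are given in the Appendix.

**Proposition 1** *Hypothesis (R) holds in the random real model, obtained by adding $\aleph_2$ random reals to a model of CH.*

We shall use (R2) in a two-sided form.

**Lemma 2** *If (R2) holds, then $A$ and a Borel probability $\Lambda$ can be chosen so that, for every Borel set $B\subset P$,*

$$
\Lambda(B)=0\iff|\{\alpha\in A:\ p_\alpha\in B\}|\le\aleph_1. \tag{8}
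$$

*Proof* Take $A$ and $\Lambda_0$ as in (R2), and call $B$ small if it satisfies the right-hand side of (8). The small sets form a $\sigma$-ideal that contains the $\Lambda_0$-null Borel sets and does not contain $P$. Choose a small set $B_0$ of maximal $\Lambda_0$-measure. Then $\Lambda_0(P\setminus B_0)>0$, and a Borel set $B$ is small if and only if $\Lambda_0(B\setminus B_0)=0$. So the normalized restriction of $\Lambda_0$ to $P\setminus B_0$ satisfies (8). ∎

## 3 Measures on Compact Spaces

Let $(\Omega,\Sigma,\mu)$ be a probability space, let $g:\Omega\to\mathbb R$ be measurable, and let $r<s$. We say that $E\in\Sigma$ *decides $g$ at $(r,s)$* if

$$
\mu(E\cap[g<r])=0\quad\text{or}\quad\mu(E\cap[g>s])=0.
$$

A family $\mathcal A\subset\Sigma$ *resolves* $g$ if, for all rationals $r<s$, the space $\Omega$ is covered, up to a null set, by countably many members of $\mathcal A$ that decide $g$ at $(r,s)$.

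This notion is modelled on the Bourgain property (see [19]), and alternative (b) below is Rosenthal's independence [20]. Haydon [11] and Plebanek [17] extracted large independent families from measures of large Maharam type, and Steps 2 and 6 below are in the spirit of those arguments. Here, however, $L_1(\mu)$ may be separable, so there may be no uncountable stochastically independent family to start from. Steps 3 to 5 use a measure on the witnesses instead.

**Theorem 3** *Assume (R0) and (R2). Let $\mathcal G$ be a family of real measurable functions on a probability space $(\Omega,\Sigma,\mu)$. Then at least one of the following assertions holds.*

(a) *Some family $\mathcal A\subset\Sigma$ with $|\mathcal A|\le\aleph_1$ resolves every $g\in\mathcal G$.*

(b) *There are $r<s$ and functions $g_\alpha\in\mathcal G$, $\alpha<\omega_2$, such that*

$$
\mu\Big(\bigcap_{\alpha\in I}[g_\alpha<r]\cap\bigcap_{\alpha\in I'}[g_\alpha>s]\Big)>0
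$$

*for all disjoint finite sets $I,I'\subset\omega_2$.*

*Proof* Suppose that (a) fails.

*Step 1. Construction of witnesses.* We choose $g_\alpha\in\mathcal G$ by recursion on $\alpha<\omega_2$. Let $\Sigma_\alpha$ be the $\sigma$-algebra generated by the functions $g_\beta$, $\beta<\alpha$. It has at most $\aleph_1^{\aleph_0}=\aleph_2$ elements, so we fix an enumeration $\Sigma_\alpha=\{E_{\alpha,\xi}:\xi<\omega_2\}$, allowing repetitions. The family

$$
\mathcal A_\alpha:=\{E_{\beta,\xi}:\ \beta,\xi\le\alpha\}\subset\Sigma_\alpha
$$

has cardinality at most $\aleph_1$. Hence it fails to resolve some $g_\alpha\in\mathcal G$, at some rationals $r_\alpha<s_\alpha$.

Among the countable unions of members of $\mathcal A_\alpha$ that decide $g_\alpha$ at $(r_\alpha,s_\alpha)$, take one of maximal measure, and let $W_\alpha\in\Sigma_\alpha$ be its complement. Then $\mu(W_\alpha)>0$, and every deciding member of $\mathcal A_\alpha$ meets $W_\alpha$ in a null set.

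Let $L_\alpha,U_\alpha\in\Sigma_\alpha$ be the sets on which the conditional probabilities, given $\Sigma_\alpha$, of $[g_\alpha<r_\alpha]$ and $[g_\alpha>s_\alpha]$, respectively, are positive. For every $E\in\Sigma_\alpha$ we have

$$
\begin{aligned}
\mu(E\cap L_\alpha)>0&\iff\mu(E\cap[g_\alpha<r_\alpha])>0,\\
\mu(E\cap U_\alpha)>0&\iff\mu(E\cap[g_\alpha>s_\alpha])>0.
\end{aligned} \tag{9}
$$

Consequently,

$$
E\in\mathcal A_\alpha,\ \ \mu(E\cap W_\alpha)>0\ \Longrightarrow\ \mu(E\cap L_\alpha)>0\ \text{ and }\ \mu(E\cap U_\alpha)>0. \tag{10}
$$

*Step 2. Reduction to a countably generated $\sigma$-algebra.* For each $\alpha$ there is a countable set $D_\alpha\subset\alpha$ such that $W_\alpha,L_\alpha,U_\alpha\in\sigma(g_\beta:\beta\in D_\alpha)$. If $\alpha$ has cofinality $\omega_1$, then $D_\alpha$ is bounded in $\alpha$. Fodor's lemma therefore gives $\gamma<\omega_2$ such that $D_\alpha\subset\gamma$ for $\aleph_2$ many $\alpha>\gamma$.

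The set $\gamma$ is the union of a non-decreasing $\omega_1$-sequence of countable sets. One of these, say $D$, contains $\aleph_2$ many of those $D_\alpha$. Put $\Sigma':=\sigma(g_\beta:\beta\in D)\subset\Sigma_\gamma$. Since there are only countably many pairs of rationals, we obtain $r<s$ and a set $A_0\subset\omega_2\setminus\gamma$ of cardinality $\aleph_2$ such that

$$
(r_\alpha,s_\alpha)=(r,s)\quad\text{and}\quad W_\alpha,L_\alpha,U_\alpha\in\Sigma'\qquad\text{for all }\alpha\in A_0.
$$

*Step 3. A measure on the witnesses.* Let $\mathfrak M$ be the measure algebra of $(\Omega,\Sigma',\mu)$ with the metric $\mu(E\triangle F)$. It is a Polish space on which $\mu$ and the Boolean operations are continuous. Apply Lemma 2 to the points

$$
p_\alpha:=(W_\alpha,L_\alpha,U_\alpha)\in P:=\mathfrak M^3,\qquad\alpha\in A_0,
$$

obtaining $A\subset A_0$ and $\Lambda$ as in (8). For $E\in\Sigma'$, consider the Borel set

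$$
B_E:=\{(W,L,U)\in P:\ \mu(E\cap W)>0,\ \ \mu(E\cap L)\,\mu(E\cap U)=0\}.
$$

We have $E=E_{\gamma,\xi}$ for some $\xi$, so (10) shows that $p_\alpha\notin B_E$ for all $\alpha\in A$ with $\alpha\ge\xi$. By (8),

$$
\Lambda(B_E)=0\quad\text{for every }E\in\Sigma'. \tag{11}
$$

Likewise, the set of triples with $\mu(W)=0$ contains no $p_\alpha$, and so it is $\Lambda$-null.

Choose a refining sequence of finite partitions $\mathcal P_n$ that generates $\Sigma'$, and let $\mathcal P_n(\omega)$ be the cell containing $\omega\in\Omega$. Call $\omega$ a *density point* of $W\in\mathfrak M$ if

$$
\frac{\mu(W\cap\mathcal P_n(\omega))}{\mu(\mathcal P_n(\omega))}\longrightarrow1,
$$

with the convention $0/0=0$. This relation is jointly measurable in $(\omega,W)$. By martingale convergence, the density points of $W$ form a set of measure $\mu(W)$. Fubini's theorem now yields $\bar\omega\in\Omega$ such that the Borel set

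$$
Z:=\{(W,L,U)\in P:\ \bar\omega\text{ is a density point of }W\}
$$

satisfies $\Lambda(Z)>0$. Finitely many sets with a common density point have an intersection of positive measure.

*Step 4. Almost every tuple is independent.* For $n\ge1$, let $N_n$ be the Borel set of tuples $((W^i,L^i,U^i))_{i\le n}\in Z^n$ such that

$$
\mu(Y^1\cap\dots\cap Y^n)=0\quad\text{for some choice of }Y^i\in\{W^i,L^i,U^i\}.
$$

We claim that $\Lambda^n(N_n)=0$. Each choice is described by a word of length $n$ in the letters $W,L,U$. We show that the corresponding intersection has positive measure for almost every tuple in $Z^n$, by induction on the number of letters other than $W$.

For the word $W\cdots W$ this follows from the definition of $Z$. Suppose that it holds for a word whose $j$th letter is $W$, and change that letter to $L$ or $U$. Fix all the triples except the $j$th, and put $E:=\bigcap_{i\ne j}Y^i$, with $E=\Omega$ if $n=1$. If the old intersection has positive measure and the new one is null, then the $j$th triple belongs to $B_E$. By (11) and Fubini's theorem, this happens only on a $\Lambda^n$-null set. The claim follows.

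*Step 5. Selection of $\aleph_2$ indices.* Call $q\in Z^k$, $k\ge0$, *good* if $q\notin N_k$ (where $N_0:=\emptyset$) and, for every $n>k$, the section of $N_n$ at $q$ is $\Lambda^{n-k}$-null. The empty tuple is good by Step 4. If $q$ is good, then Fubini's theorem shows that $(q,p)$ is good for all $p\in Z$ outside a $\Lambda$-null Borel set. By (8), this exceptional set contains $p_\alpha$ for at most $\aleph_1$ indices $\alpha\in A$. On the other hand, $Z$ contains $p_\alpha$ for $\aleph_2$ indices $\alpha\in A$.

We can thus choose, recursively, an increasing $\omega_2$-sequence of indices in $A$ such that the triples attached to any finite increasing subsequence form a good tuple. Indeed, at each stage at most $\aleph_1$ tuples have been formed, so at most $\aleph_1$ indices are excluded. Let $A_1$ be the set of chosen indices.

*Step 6. Return to the functions.* Take $\alpha_1<\dots<\alpha_n$ in $A_1$. For each $i$, let $G_i$ be either $[g_{\alpha_i}<r]$ or $[g_{\alpha_i}>s]$, and let $Y_i$ be $L_{\alpha_i}$ or $U_{\alpha_i}$ accordingly. Step 5 gives $\mu(Y_1\cap\dots\cap Y_n)>0$. Since all the $Y_i$ belong to $\Sigma'\subset\Sigma_\gamma$, we have

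$$
\bigcap_{i<j}G_i\cap\bigcap_{i>j}Y_i\in\Sigma_{\alpha_j},\qquad j=1,\dots,n.
$$

Hence (9) allows us to replace $Y_j$ by $G_j$, successively for $j=1,\dots,n$, while keeping the measure of the intersection positive. So $\mu(G_1\cap\dots\cap G_n)>0$, and $(g_\alpha)_{\alpha\in A_1}$ satisfies (b). ∎

Alternative (a) produces sequences of sample points. The argument adapts the known one for countably determined measures (see [14]).

**Lemma 4** *Assume (R1). Let $\mu$ be a Radon probability on a compact space $K$, and let $\mathcal G\subset C(K)$. If a family $\mathcal A$ of at most $\aleph_1$ Borel sets resolves every member of $\mathcal G$, then there is a sequence $(k_i)$ in $\operatorname{supp}\mu$ such that*

$$
\lim_n\frac1n\sum_{i=1}^ng(k_i)=\int g\,d\mu\quad\text{for all }g\in\mathcal G. \tag{12}
$$

*Proof* For $E\in\mathcal A$, let $\widehat E$ be the support of $\mu(E\cap\cdot)$. Then $\mu(E\setminus\widehat E)=0$. The algebra $\mathcal B$ generated by the sets $\widehat E$ has cardinality at most $\aleph_1$.

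The product measure on $(\operatorname{supp}\mu)^{\mathbb N}$ extends to a Radon probability [7, §417]. By the strong law of large numbers and (R1), there is a sequence $(k_i)$ in $\operatorname{supp}\mu$ whose empirical measures $\mu_n:=\frac1n\sum_{i\le n}\delta_{k_i}$ satisfy $\mu_n(B)\to\mu(B)$ for every $B\in\mathcal B$.

Fix $g\in\mathcal G$, rationals $r<s$, and $\eta>0$. If $E$ decides $g$ at $(r,s)$, then $\widehat E$ misses one of the open sets $[g<r]$ and $[g>s]$. Taking finite unions, we find $B^+,B^-\in\mathcal B$ with

$$
B^+\subset[g\ge r],\qquad B^-\subset[g\le s],\qquad\mu(B^+\cup B^-)>1-\eta.
$$

Therefore

$$
\liminf_n\mu_n[g\ge r]\ge\mu(B^+)\ge\mu[g>s]-\eta,
$$

and, in the same way, $\liminf_n\mu_n[g\le s]\ge\mu[g<r]-\eta$. As $r,s,\eta$ are arbitrary, for every real $c$ we get

$$
\liminf_n\mu_n[g>c]\ge\mu[g>c],\qquad\liminf_n\mu_n[g<c]\ge\mu[g<c].
$$

If $M\ge\max|g|$, then every Borel probability $\nu$ on $K$ satisfies

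$$
\int g\,d\nu=-M+\int_{-M}^M\nu[g>c]\,dc=M-\int_{-M}^M\nu[g<c]\,dc.
$$

Fatou's lemma, applied to both expressions, yields (12). ∎

A sequence that satisfies (12) with $\mathcal G=C(K)$ is called *uniformly distributed* for $\mu$.

**Theorem 5** *Assume (R). For a compact space $K$, the following assertions are equivalent.*

(a) *There is no continuous map of $K$ onto $[0,1]^{\mathfrak c}$.*

(b) *Every Radon probability on $K$ has a uniformly distributed sequence in its support.*

(c) *Every Radon probability on $K$ has separable support.*

*Proof* (a)⇒(b). Given a Radon probability on $K$, apply Theorem 3 to $\mathcal G=C(K)$. If its second alternative holds, then by compactness the closed set

$$
\bigcap_{\alpha<\omega_2}\big([g_\alpha\le r]\cup[g_\alpha\ge s]\big)
$$

maps continuously onto $\{0,1\}^{\omega_2}$, and hence onto $[0,1]^{\mathfrak c}$. Tietze's theorem extends this last map to $K$, contrary to (a). So the first alternative holds, and Lemma 4 applies.

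(b)⇒(c). A uniformly distributed sequence contained in the support is dense in it.

(c)⇒(a). Let $\varphi$ map $K$ continuously onto $[0,1]^{\mathfrak c}$, and embed $S_0$ in this cube. A Radon probability with support $S_0$ is the image under $\varphi$ of some Radon probability $\nu$ on $K$. Then $\varphi(\operatorname{supp}\nu)=S_0$, so $\operatorname{supp}\nu$ is not separable. ∎

## 4 The Compact Setting

We start with two lemmas that need no set-theoretic hypothesis. The first one lets us treat boundary points of $\operatorname{dom}f$ without using its normal cone.

**Lemma 6** *Let $\{h_t,\ t\in T\}$ be a compact family on a Banach space $Y$, whose supremum $h$ is continuous and negative at $\theta$. Then $K:=\bigcup_{t\in T}[h_t\le0]^\circ$ is compact, and $[h\le0]^\circ=\overline{\operatorname{co}}\,K$.*

*Proof* Since $h_t(\theta)<0$, convexity gives $[h_t\le0]^\circ=[h_t<0]^\circ$. The set

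$$
\{(t,y^*):\ y^*\in[h_t<0]^\circ\}
$$

is closed in $T\times Y^*$, because for each $y$ the conditions $h_t(y)<0$ and $\langle y^*,y\rangle>1$ define an open set. Moreover, $K$ is bounded, since $[h\le0]$ contains a ball centered at $\theta$. So $K$ is the projection of a compact set. The equality follows from the bipolar theorem. ∎

**Lemma 7** *Let $S$ be a nonseparable compact space that supports a measure, and let $Q:X\to C(S)$ be a bounded linear surjection. Then (2) fails at $\theta$ for a compact family of linear functions on $X$ with Lipschitz supremum.*

*Proof* Put $f_t(z):=(Qz)(t)$ for $t\in S$, and let $\mu$ be a Radon probability with support $S$. Then $Q^*\mu\in\partial f(\theta)$. Given a non-empty countable set $J\subset S$, there is $z\in X$ such that $Qz$ is nonnegative, nonzero, and vanishes on $J$. Thus $\langle Q^*\mu,z\rangle>0=f_J(z)$, and $Q^*\mu\notin\partial f_J(\theta)$. ∎

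We can now give the main result.

**Theorem 8** *For a Banach space $X$, consider the following assertions.*

(i) *$\overline{\operatorname{co}}\,K=\operatorname{av}(K)$ for every non-empty compact set $K\subset X^*$.*

(ii) *Formula (4) holds for every compact family on $X$, at each point of continuity of its supremum.*

(iii) *Formula (5) holds, at each $x\in\operatorname{dom}f$, for every compact family on $X$ whose supremum $f$ is continuous at some point.*

(iv) *Formula (2) holds for all the families and points in (iii).*

(v) *No quotient of $X$ is isomorphic to $\ell_\infty$.*

*Then (i)⇔(ii)⇒(iii)⇒(iv)⇒(v) in ZFC. Under (R), the five assertions are equivalent.*

*Proof* The inclusions "$\supset$" in (2), (4) and (5) always hold. Indeed, $\partial f(x)$ is closed and convex, and it contains $\partial f_J(x)$ whenever $f_J(x)=f(x)$.

(i)⇔(ii). To get (ii), apply (i) to the compact set $K(x)$ in (6). To get (i), apply (ii) with $T:=K$, $f_t:=\langle t,\cdot\rangle$ and $x:=\theta$.

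(i)⇒(iii). Let $f$ be continuous at $z_0$, and take $x^*\in\partial f(x)$. Fix $r_0>\max\{f(x),f(z_0)\}$, and define on $X\times\mathbb R$ the functions

$$
h_t(z,r):=f_t(z_0+z)-r_0-r.
$$

Lemma 6 applies to this family. Let $h$ be its supremum and $K$ the corresponding compact set. Put

$$
w:=(x-z_0,\ f(x)-r_0),\qquad c:=\langle(x^*,-1),w\rangle,\qquad H:=\{y^*\in X^*\times\mathbb R:\ \langle y^*,w\rangle=1\}.
$$

We have $w\in[h\le0]$. The subgradient inequality shows that $c\ge r_0-f(z_0)>0$ and that $\langle(x^*,-1),\cdot\rangle\le c$ on $[h\le0]$. Hence

$$
\bar y^*:=c^{-1}(x^*,-1)\in H\cap\overline{\operatorname{co}}\,K.
$$

Since $\langle\cdot,w\rangle\le1$ on $K$, any Radon probability on $K$ with barycenter $\bar y^*$ is concentrated on $K\cap H$. So $\bar y^*\in\overline{\operatorname{co}}(K\cap H)$.

Because $f(x)\ne r_0$, the projection $H\to X^*$ is an affine homeomorphism. Assertion (i) therefore provides $t_i\in T$ and $k_i\in H\cap[h_{t_i}\le0]^\circ$ such that

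$$
(u_n^*,-s_n):=\frac1n\sum_{i=1}^nk_i\longrightarrow c^{-1}(x^*,-1).
$$

Fix $t_0\in T(x)$ and set $J_n:=\{t_0,t_1,\dots,t_n\}\in\mathcal T_0(x)$. For every $z\in\operatorname{dom}f_{J_n}$,

$$
\langle u_n^*,z-z_0\rangle-s_n\big(f_{J_n}(z)-r_0\big)\le1=\langle u_n^*,x-z_0\rangle-s_n\big(f_{J_n}(x)-r_0\big).
$$

For large $n$ we have $s_n>0$, and this inequality says that $u_n^*/s_n\in\partial f_{J_n}(x)$. Since $u_n^*/s_n\to x^*$, formula (5) follows.

(iii)⇒(iv). Let $x_n^*\in\partial f_{J_n}(x)$, with $J_n\in\mathcal T_0(x)$, converge to $x^*$. For $J:=\bigcup_nJ_n$, the closed set $\partial f_J(x)$ contains every $x_n^*$, and so it contains $x^*$.

(iv)⇒(v). Apply Lemma 7 to $S_0$, recalling that $C(S_0)$ is isomorphic to $\ell_\infty$.

(v)⇒(i), under (R). Let $x^*\in\overline{\operatorname{co}}\,K$ be the barycenter of a Radon probability $\mu$ on $K$. Apply Theorem 3 to the functions $\langle\cdot,z\rangle$ on $K$, with $\|z\|\le1$.

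Suppose that the second alternative holds, with vectors $z_\alpha$, $\alpha<\omega_2$. Given a finitely supported real family $(a_\alpha)$, choose $k\in K$ such that $\langle k,z_\alpha\rangle>s$ when $a_\alpha>0$ and $\langle k,z_\alpha\rangle<r$ when $a_\alpha<0$. Choose $k'\in K$ with the opposite pattern. Then, as in [20],

$$
(s-r)\sum_\alpha|a_\alpha|\le\Big\langle k-k',\sum_\alpha a_\alpha z_\alpha\Big\rangle\le\operatorname{diam}(K)\,\Big\|\sum_\alpha a_\alpha z_\alpha\Big\|.
$$

So $X$ contains a copy of $\ell_1(\omega_2)=\ell_1(\mathfrak c)$. This copy maps onto $\ell_\infty$, and the Hahn–Banach theorem, applied to each coordinate, extends the surjection to $X$. That contradicts (v).

Hence the first alternative holds. Lemma 4 gives a sequence in $K$ whose arithmetic means converge to $x^*$. ∎

The additional hypothesis in Theorem 8 cannot be removed.

**Corollary 9** *Under CH, and also under Martin's axiom, some Banach space satisfies (v) but not (iv). Hence, if ZFC is consistent, the equivalence of (v) with any one of (i)–(iv) for all Banach spaces is undecidable in ZFC.*

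*Proof* Under either assumption there is a nonseparable compact space $S$ that supports a measure and does not map continuously onto $[0,1]^{\omega_1}$ ([12], [3]). By Lemma 7, $C(S)$ fails (iv).

Talagrand [21] proved that, for a cardinal $\tau$ of uncountable cofinality, $C(S)$ contains $\ell_1(\tau)$ if and only if $S$ maps continuously onto $[0,1]^\tau$. So $C(S)$ does not contain $\ell_1(\mathfrak c)$. Since $\ell_1(\mathfrak c)$ embeds in $\ell_\infty$, and such embeddings lift through quotient maps, $C(S)$ satisfies (v).

The last statement now follows from Proposition 1 and Theorem 8. ∎

For differentiable data, the condition on the space can be exchanged for a condition on the index set.

**Corollary 10** *Assume (R), and let $T$ be a compact space that does not map continuously onto $[0,1]^{\mathfrak c}$. Then, in every Banach space, (4) holds for each compact family indexed by $T$, provided that $f$ is continuous at $x$ and the functions $f_t$, $t\in T(x)$, are Gâteaux differentiable at $x$.*

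*Proof* The compact set (7) is the graph of the gradient map $t\mapsto\nabla f_t(x)$ on $T(x)$, so this map is continuous. Thus $K(x)$ is a continuous image of a closed subset of $T$. By Tietze's theorem, $K(x)$ does not map continuously onto $[0,1]^{\mathfrak c}$. The conclusion follows from (6) and Theorem 5. ∎

We next apply Theorem 8 to the discretization of convex programs. No optimal solution is assumed to exist.

**Corollary 11** *Assume (R), and suppose that $X$ has no quotient isomorphic to $\ell_\infty$. Let $g:X\to\mathbb R\cup\{+\infty\}$ be convex, and let $\{f_t,\ t\in T\}$ be a compact family whose supremum is continuous and negative at some point of $\operatorname{dom}g$. Then there is a countable set $J\subset T$ such that*

$$
\inf\{g(z):\ f_t(z)\le0,\ t\in T\}=\inf\{g(z):\ f_t(z)\le0,\ t\in J\}.
$$

*Proof* We may assume that the given point is $\theta$. Let $v$ be the left-hand side. If $[g<v]$ is empty, there is nothing to prove. Otherwise, separation gives $x^*\in[f\le0]^\circ$ with $\langle x^*,\cdot\rangle\ge1$ on $[g<v]$. This inequality is strict, because $g(z)<v$ implies $g(\lambda z)<v$ for some $\lambda\in(0,1)$.

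By Lemma 6 and Theorem 8, $x^*$ belongs to $\overline{\operatorname{co}}\bigcup_{t\in J}[f_t\le0]^\circ$ for some countable $J$. Hence $\langle x^*,\cdot\rangle\le1$ on $[f_J\le0]$, and this set misses $[g<v]$. ∎

The following example shows that the continuity assumption in (iii) and (iv) cannot be omitted.

**Example 1** Let $X=\ell_1(\omega_1)$. Under (R0) it satisfies (v), since its density is smaller than $\mathfrak c$. Let $T=\omega_1\cup\{\infty\}$ be the one-point compactification of the discrete set $\omega_1$, and let $f_t$ be the indicator function (equal to $0$ on the set and $+\infty$ outside) of

$$
C_\infty:=\{z:\ z\ge0\},\qquad C_\alpha:=\Big\{z:\ z_\alpha\le\sum_{\beta<\alpha}z_\beta\Big\},\quad\alpha<\omega_1.
$$

Take a nonzero $z\in C_\infty$, and let $\beta$ be the least element of its support. Then $z\notin C_\beta$, while $z\in C_\alpha$ for every $\alpha\ne\beta$ with $z_\alpha\le z_\beta$. Thus $z$ belongs to all but finitely many $C_\alpha$. It follows that (3) holds and that $\operatorname{dom}f=\{\theta\}$, so $\partial f(\theta)=X^*$.

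If $J$ is countable and $\gamma\in\omega_1\setminus J$, then the unit vector $e_\gamma$ belongs to every $C_t$, $t\in J$. Therefore the functional $z\mapsto\sum_\alpha z_\alpha$ is not in $\partial f_J(\theta)$, and (2) fails.

## 5 Non-Compact Framework

A Banach space has *property (C)* [6] if every family of closed convex sets with empty intersection has a countable subfamily with empty intersection. Pol [18] proved that this is equivalent to the following condition: each point in the closure of a bounded set $A\subset X^*$ lies in the closed convex hull of a countable subset of $A$. The next ZFC result is essentially a restatement of his theorem, and we include it for comparison with Theorem 8.

**Proposition 12** *Formula (2) holds for all non-empty families in $\Gamma_0(X)$, at every $x\in\operatorname{dom}f$, if and only if $X$ has property (C).*

*Proof* Assume (C), and let $x^*\in\partial f(x)$. For each $n\ge1$, the closed convex sets

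$$
\{z:\ f_t(z)\le f(x)+\langle x^*,z-x\rangle-1/n\},\qquad t\in T,
$$

have empty intersection. So do those indexed by some countable set $J_n$. For $J:=\bigcup_nJ_n$ we get $f_J\ge f(x)+\langle x^*,\cdot-x\rangle$. This gives $f_J(x)=f(x)$ and $x^*\in\partial f_J(x)$.

Conversely, formula (2) at $\theta$, for the linear functions $\langle a,\cdot\rangle$, $a\in A$, yields Pol's condition. ∎

In particular, $\ell_1(\omega_1)$ fails (C) by Example 1, so Pol's theorem shows that (2) fails there for some family with Lipschitz supremum. Hence assumption (3) cannot be omitted from Theorem 8 either.

Without compactness, an averaging formula survives once the active subgradients are replaced by limits of almost active ones. We write $T_\varepsilon(x):=\{t\in T:f_t(x)\ge f(x)-\varepsilon\}$.

**Corollary 13** *Assume (R), and suppose that $X$ has no quotient isomorphic to $\ell_\infty$. If the supremum $f$ of an arbitrary family $\{f_t,\ t\in T\}\subset\Gamma_0(X)$ is continuous at $x$, then*

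$$
\partial f(x)=\operatorname{av}\Big(\bigcap_{\varepsilon>0}K_\varepsilon\Big),\qquad K_\varepsilon:=\operatorname{cl}\Big(\bigcup_{t\in T_\varepsilon(x)}\partial_\varepsilon f_t(x)\Big).
$$

*Proof* By [9, Corollary 10], $\partial f(x)=\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\,K_\varepsilon$. The sets $K_\varepsilon\subset\partial_{2\varepsilon}f(x)$ are non-empty, compact and nested. So every open half-space that contains their intersection contains one of them. By separation, $\partial f(x)=\overline{\operatorname{co}}\bigcap_{\varepsilon>0}K_\varepsilon$, and assertion (i) of Theorem 8 applies. ∎

## 6 Concluding Remarks

The countable reduction obtained in [8] for reflexive spaces has two different ranges of validity. For arbitrary families, it holds exactly in the spaces with property (C). For compact families whose supremum is continuous somewhere, and under (R), it holds exactly in the spaces without an $\ell_\infty$ quotient. In the second case it comes with formulas (4) and (5), which use only exact subdifferentials and one sequential limit.

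By Corollary 9, the second characterization is not a theorem of ZFC. It does limit what can be constructed in ZFC: no such construction can violate (2), (4) or (5), for the families of Theorem 8, in a space without an $\ell_\infty$ quotient. We do not know whether assertions (ii)–(iv) of that theorem are equivalent in ZFC.

## Appendix

*Proof of Proposition 1* Let $V$ satisfy CH, and let $\rho\in\{0,1\}^{\omega_2}$ be generic over $V$ for the measure algebra of the fair coin measure. We use the following standard facts (see [13]).

- Cardinals and cofinalities are preserved, and $\mathfrak c=\aleph_2$ in $V[\rho]$. This gives (R0).
- Every name for a point of $\{0,1\}^\omega$ is represented by a Borel function, coded in $V$, of $\rho|_D$ for some countable set $D\in V$.
- If $D,D'\in V$ are disjoint subsets of $\omega_2$ and $D'$ is countable, then $\rho|_{D'}$ avoids every null Borel set coded in $V[\rho|_D]$.

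*Verification of (R1).* First consider $\aleph_1$ null Baire subsets of $\{0,1\}^{\omega_1}$. Each depends on the coordinates below some countable ordinal, and its base is coded by a real. All these codes belong to $V[\rho|_\gamma]$ for some $\gamma<\omega_2$. Hence the point $(\rho(\gamma+\xi))_{\xi<\omega_1}$ avoids all the given sets.

Now let $\mu$ be a Radon probability on a compact space $K$, and let $N_\xi$, $\xi<\omega_1$, be null sets. Choose compact sets $C_{\xi,n}\subset K\setminus N_\xi$ with $\mu(\bigcup_nC_{\xi,n})=1$. By Maharam's theorem [7, §332], the measure algebra generated by these sets has a measure-preserving embedding into that of $\{0,1\}^{\omega_1}$. Let $B_{\xi,n}$ be Baire sets representing their images.

By the first paragraph, some point belongs to every union $\bigcup_nB_{\xi,n}$ and to no null finite intersection of the sets $B_{\xi,n}$. For each $\xi$, choose $n(\xi)$ such that this point lies in $B_{\xi,n(\xi)}$. All finite intersections of the compact sets $C_{\xi,n(\xi)}$ then have positive measure. So these sets have a common point, and it lies in no $N_\xi$.

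*Verification of (R2).* We follow the Baumgartner–Laver argument on universally null sets (see [15]). Every Polish space is Borel isomorphic to a Borel subset of $\{0,1\}^\omega$. A measure as in (R2) gives positive mass to any Borel set containing all the points $p_\alpha$, and it can be restricted to that set and normalized. So we may assume that $P=\{0,1\}^\omega$.

Choose in $V$ countable sets $D_\alpha\subset\omega_2$ and Borel functions $\varphi_\alpha$ such that $p_\alpha=\varphi_\alpha(\rho|_{D_\alpha})$. By CH in $V$, there is a set $A\in V$ of cardinality $\aleph_2$ such that $(D_\alpha)_{\alpha\in A}$ is a $\Delta$-system, with root $D$. We may assume that the pairwise disjoint sets $D_\alpha\setminus D$ have the same cardinality $m\le\omega$, and we enumerate each of them by $m$. As $V$ contains only $\aleph_1$ Borel codes, we may also assume that

$$
p_\alpha=\varphi(\rho|_D,\rho_\alpha),\qquad\alpha\in A,
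$$

for a single Borel function $\varphi$. Here $\rho_\alpha\in\{0,1\}^m$ is the restriction of $\rho$ to $D_\alpha\setminus D$.

In $V[\rho]$, let $\Lambda$ be the image of the fair coin measure on $\{0,1\}^m$ under $\varphi(\rho|_D,\cdot)$. Let $B$ be a $\Lambda$-null Borel set. Its preimage $N\subset\{0,1\}^m$ is a null Borel set, coded in $V[\rho|_{D'}]$ for some countable $D'\in V$. For all but countably many $\alpha\in A$, the set $D_\alpha\setminus D$ is disjoint from $D'$. For these indices $\rho_\alpha\notin N$, that is, $p_\alpha\notin B$. ∎
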